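# Support identification by a proximal ADMM for BPDN: exponentially many supports and PSPACE-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue, Du, Sun and Wang proposed a convergent proximal alternating direction method of multipliers (ADMM) for basis pursuit denoising (BPDN). We study how far its convergence can be strengthened to recovery of the support. The method is taken in its linearized form, with any admissible parameters, started at zero and run in exact arithmetic. We construct strictly complementary instances with $n$ unknowns on which its shrinkage step produces at least $2^{n-2}$ of the $2^n$ possible supports. Without strict complementarity, and for fixed rational parameters, deciding whether the support is eventually identified is PSPACE-hard. Both results hold with a 2-sparse solution and a Gram matrix arbitrarily close to $hI$, where $h>0$ is a sufficiently small constant. They also hold for iterative soft thresholding. Finally, the averaged, hard-thresholded iterate is guaranteed to identify a unique, strictly complementary solution's support exactly when the averaging weight exceeds $1/2$.

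**Keywords:** proximal ADMM; BPDN problem; support identification; lower bound; PSPACE-hardness

**Mathematics Subject Classification:** 90C25, 90C60, 68Q17

## 1. Introduction

In compressed sensing one seeks a sparse vector from linear measurements $b\in\mathbb R^m$ taken with a matrix $A\in\mathbb R^{m\times n}$. A standard decoder is the BPDN problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|^2+\mu\|x\|_1,\qquad \mu>0. \tag{1.1}$$

Xue et al. [1] solve (1.1) by averaging a proximal ADMM step with a hard-thresholded copy of the current iterate. They prove global convergence and, under further conditions, an $R$-linear rate. In sparse recovery one also wants the positions of the nonzero entries. We ask whether the method finds them, and how many wrong supports it can try first.

The positive theory is well developed. Hale, Yin and Zhang [2] prove finite identification properties of iterative soft thresholding (ISTA). Boley [3] describes ADMM on quadratic programs as a succession of linear regimes. Liang, Fadili and Peyré [4] prove finite identification for ADMM under nondegeneracy. Nutini, Schmidt and Hare [5] bound the identification time of the proximal gradient method in terms of conditioning and the complementarity margin. Without nondegeneracy, Fadili, Malick and Peyré [6] place the late supports between the true support and an enlarged one. Díaz et al. [7] study identification by primal-dual methods on degenerate problems.

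On the negative side, Mairal and Yu [8] show that the solution path of (1.1), as $\mu$ varies, can have $(3^n+1)/2$ pieces. This cannot happen for nearly orthogonal columns (Remark 4.1). Fearnley and Savani [9] prove that predicting the simplex method is PSPACE-complete. Chatziafratis, Roughgarden and Wang [10] prove PSPACE-hardness for online gradient descent, whose objective changes between steps. We know of no corresponding bounds for the iterates of ADMM or ISTA on one fixed instance of (1.1).

We prove three results for the linearized method implemented in [1], with zero start and exact arithmetic.

- The shrinkage step can produce $2^{n-2}$ different supports on a nondegenerate instance. This is optimal up to a factor of 4 (Theorem 4.1).
- For the averaged iterate, identification on nondegenerate instances is guaranteed if and only if the weight $\rho$ exceeds $1/2$ (Theorem 4.2).
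- If degenerate instances are allowed, deciding whether identification occurs is PSPACE-hard for all fixed admissible rational parameters (Theorem 4.3).

In each case $A^\top A$ can be arbitrarily close to $hI$, for a small constant $h$ that does not depend on $n$. The mechanism is as follows. When $A^\top A\approx hI$, all slow errors decay at almost the same rate. After that rate is divided out, the remaining motion follows a constrained linear flow whose symmetric matrix need not be definite or well conditioned. The support records this motion, however small its amplitude.

Several ingredients are borrowed. Separating scales so that a symmetric network imitates a directed one is familiar from Hopfield nets; see Šíma and Orponen [11]. Iterated tent maps are used as in Telgarsky [12]. Quantifiers are evaluated along an exponentially long enumeration, as in Markey and Schnoebelen [13]. Continuous limits of ADMM appear in França, Robinson and Vidal [14]. Here the limit must be accurate relative to a decaying error and must preserve exact zeros.

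Section 2 contains the preliminaries. Section 3 states the algorithm and proves a simulation theorem. Section 4 derives the lower bounds, and Sections 5 and 6 discuss and summarize them.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $a_+=\max\{a,0\}$, and $\operatorname{shrink}_c(a)=\operatorname{sign}(a)(|a|-c)_+$ acts entrywise.

## 2. Optimality condition of BPDN problem and preliminaries

### 2.1. Optimality condition of BPDN problem

A vector $x^*$ solves (1.1) if and only if $\lambda^*=A^\top(Ax^*-b)$ satisfies

$$-\lambda^*\in\mu\,\partial\|x^*\|_1. \tag{2.1}$$

An instance is *nondegenerate* if $x^*$ is unique and strictly complementary, that is, $|\lambda_i^*|<\mu$ whenever $x_i^*=0$. A sequence *identifies the support* if all its sufficiently late terms have the same support as $x^*$.

### 2.2. Preliminaries

For a continuous function $g$ on $[0,\infty)$, let

$$\mathcal I[g](t)=\max_{0\le s\le t}\int_s^t g.$$

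This is the integral of $g$ reflected at zero. It is nonnegative and locally Lipschitz. Almost everywhere its derivative is $g+\mathfrak n$, where $0\le\mathfrak n\le|g|$ and $\mathfrak n=0$ wherever $\mathcal I[g]>0$. Also $|\mathcal I[g]-\mathcal I[\tilde g]|(t)\le\int_0^t|g-\tilde g|$.

**Definition 2.1.** A *network* is a rational lower triangular $n\times n$ matrix $W$ with $W_{11}=W_{21}=0$, $W_{22}=1$ and all $W_{ii}\le4$. Its *trajectory* is given by

$$\xi_1=1,\qquad \xi_2=e^t,\qquad \xi_i=\mathcal I[(W\xi)_i]\quad(i\ge3).$$

The network is *normalized* if its off-diagonal part has norm at most 1.

Picard iteration gives a unique trajectory. Any network can be normalized by replacing $\xi_i$ with $\Lambda^{2-i}\xi_i$ for $i\ge3$, where $\Lambda$ is a large integer of polynomial bit length. This preserves the diagonal and all signs. A normalized network satisfies $z^\top Wz\le5\|z\|^2$, and hence $\|\xi(t)\|\le\sqrt2e^{5t}$.

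**Definition 2.2.** A *circuit* is a list of functions $f_1=1,\ f_2=e^t,\ f_3,\dots,f_n$. For $i\ge3$ it has an input $g_i=\sum_{j<i}c_{ij}f_j$ with rational coefficients, and $f_i$ is either

- an *accumulator*, $f_i=\mathcal I[g_i]$, or
- a *rectifier*, $f_i=(g_i)_+$ with $g_i(0)\le0$.

The condition $g_i(0)\le0$ costs nothing, since $g_+=g+(-g)_+$. Thus linear combinations of circuit functions can express maxima, minima and absolute values.

**Lemma 2.1.** *Given a circuit and a rational $K\ge1$, define a network by*

$$(W\xi)_i=\begin{cases}\sum_{j<i}c_{ij}\xi_j-\xi_2/K&\text{for an accumulator},\\[2pt] K\big(\sum_{j<i}c_{ij}\xi_j-\xi_i\big)-\xi_2/K&\text{for a rectifier}.\end{cases}$$

*Let $L\ge2$ bound all the sums $\sum_j|c_{ij}|$, let $T\ge1$, and put $\Gamma=e^T(LT)^n$.*

(i) *On $[0,T]$ we have $|\xi_i-f_i|\le2\Gamma^2/K$.*

(ii) *If all $c_{i2}$ vanish, then $\xi_i(t)\le(L(1+t))^n$ for $i\ne2$ and $t\ge0$.*

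*Proof.* By induction, each $f_i$ is bounded by $\Gamma$ and is $\Gamma$-Lipschitz on $[0,T]$. Let $E$ bound the errors with index below $i$. For an accumulator, the error is at most $T(LE+e^T/K)$.

For a rectifier, put $E'=LE+2\Gamma/K$. Where $\xi_i-f_i>E'$, we have $\xi_i>0$ and $\dot\xi_i\le K(LE-E')\le-\Gamma$. Where $f_i-\xi_i>E'$, we have $f_i=g_i$ and $\dot\xi_i\ge K(E'-LE)-e^T/K\ge\Gamma$. Both functions start at zero, so the error never exceeds $E'$.

In both cases the error is at most $LTE+2\Gamma/K$, which gives (i).

For (ii), a rectifier coordinate never exceeds the running maximum of $(\sum_jc_{ij}\xi_j)_+$, and an accumulator coordinate never exceeds $t$ times that maximum. Induction completes the proof. □

## 3. Algorithm and simulation

The following is Algorithm 3.1 of [1] in the closed form (4.4) used there, with zero start and no stopping test.

**Algorithm 3.1.**

**Step 0.** Fix $\beta,\tau,\gamma,\rho,C>0$. Set $w^0=(x_1^0;x_2^0;\lambda^0)=0$.

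**Step 1.** Compute $\hat w^k=(\hat x_1^k;\hat x_2^k;\hat\lambda^k)$ from

$$\begin{aligned}
\hat x_1^k&=\big(\lambda^k+\tau x_1^k+\beta x_2^k-A^\top(Ax_1^k-b)\big)/(\beta+\tau),\\
\hat x_2^k&=\operatorname{shrink}_{\mu/\beta}(\hat x_1^k-\lambda^k/\beta),\\
\hat\lambda^k&=\lambda^k-\gamma\beta(\hat x_1^k-\hat x_2^k).
\end{aligned}$$

**Step 2.** Set $w^{k+1}=\rho\hat w^k+(1-\rho)\psi_k(w^k)$, where $\psi_k$ replaces entries of modulus at most $C/(n2^k)$ by zero. Return to Step 1.

The parameters are *admissible* if $\rho<\min\{\gamma,1/\gamma\}$, as in [1], or if $\rho=\gamma=1$, which is the classical linearized ADMM. In both cases $\rho\le1$ and $\rho\gamma\le1$.

We consider only instances with $A^\top A\prec\tau I$. On these, $w^k$ converges to $(x^*;x^*;\lambda^*)$ for some solution $x^*$, by [1, Theorem 3.2] and [15, Appendix B] respectively.

From now on $\mu$ and the admissible parameters are fixed. Constants $c,c_0,c_1,\dots$ depend only on them, and $c$ may change from line to line.

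**Lemma 3.1.** *Suppose that the solution is unique.*

(i) *On a nondegenerate instance, $\{\hat x_2^k\}$ identifies the support.*

(ii) *If $\rho>1/2$, then $\{x_2^k\}$ identifies the support if and only if $\{\hat x_2^k\}$ does.*

*Proof.* Both sequences tend to $x^*$, so only indices with $x_i^*=0$ matter. Part (i) is the standard argument: the $i$th input of the shrinkage tends to $-\lambda_i^*/\beta\in(-\mu/\beta,\mu/\beta)$.

If $(\hat x_2^k)_i$ is eventually zero, then $(x_2^k)_i$ decays at least as fast as $(1-\rho)^k$. For $\rho>1/2$ it falls below the threshold and is zero thereafter. The converse follows directly from Step 2. □

Put $\alpha=\rho/(\beta+\tau)$. The next lemma divides out a common decay factor $\theta$. Take any pair $(x^*,\lambda^*)$ satisfying the inclusion (2.1), and any positive diagonal matrix $S=\operatorname{diag}(s_i)$. Set $w^*=(x^*;x^*;\lambda^*)$, $h=(1-\theta)/\alpha$, and

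$$z^k=\theta^{-k}S^{-1}(x_1^k-x^*),\qquad u^k=\alpha\theta^{-k-1}S^{-1}\big(h(x_1^k-x^*)+\lambda^*-A^\top(Ax_1^k-b)\big).$$

**Lemma 3.2.** *There are $\theta_0\in[3/4,1)$ and $c_0>0$ such that the following holds for $\theta\in[\theta_0,1]$. The $i$th triple of $w^k-w^*$, divided by $s_i\theta^k$, has linear coordinates $\omega_i^k=(p_i^k,q_i^k)\in\mathbb R\times\mathbb R^2$ in which $(1,1,0)$ becomes $(1,0)$. With indices omitted, one iteration reads*

$$\omega^+=\big(p+\nu+u,\ J(q,\nu)\big)+e,\qquad y=p+\phi(q,\nu)+\kappa_3u, \tag{3.1}$$

$$-\lambda_i^*-\kappa_2s_i\theta^k\nu\in\mu\,\partial|\cdot|\,(x_i^*+\kappa_1s_i\theta^ky). \tag{3.2}$$

*Here $(\hat x_2^k)_i=x_i^*+\kappa_1s_i\theta^ky$ and $\|e\|\le cs_i^{-1}(2/3)^k$. The coordinate change, the linear maps $J,\phi$ and the positive numbers $\kappa_1\le1,\kappa_2,\kappa_3$ depend only on the parameters and, continuously, on $\theta$.*

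*These relations determine $(y,\nu)$ as a $c$-Lipschitz function of $(\omega,u)$. Moreover, for all $(p,q,\nu)$,*

$$\|(p+\nu,J(q,\nu))\|^2\le\|(p,q)\|^2+2\nu\big(p+\phi(q,\nu)\big)-c_0(\|q\|^2+\nu^2). \tag{3.3}$$

*Proof.* Work in coordinate $i$. Put $\sigma=\beta/(\beta+\tau)$, $\kappa_1=1-(1-\theta)/\rho$, $U=s_i\theta^{k+1}u$, and

$$X=x_1-x^*,\quad \ell=(\lambda-\lambda^*)/\beta,\quad d=x_1-x_2,\quad N=\hat x_2-\hat x_1+\ell,\quad r=\ell-N.$$

Apart from thresholding errors of size at most $c2^{-k}$ in the updated state,

$$X^+=\theta X+\rho\sigma(\ell-d)+U,\qquad \ell^+=\ell-\rho\gamma r,\qquad d^+=d+\rho(r-d),$$

$$\hat x_2-x^*=\kappa_1X+\sigma(\ell-d)-\ell+N+U/\rho.$$

The shrinkage step is equivalent to $-\lambda^*-\beta N\in\mu\,\partial|\hat x_2|$. It makes both $\hat x_2$ and $N$ 1-Lipschitz functions of $\hat x_1-\ell$.

For $N=0$, the update of $(\ell,d)$ has eigenvalues $1-\rho\gamma$ and $1-\rho$, both less than 1. Hence, for $\theta$ near 1, there are unique $\pi_1,\pi_2,g$, continuous in $\theta$, such that $P=X+\pi_1\ell+\pi_2d$ obeys $P^+=\theta P+gN+U$. At $\theta=1$ we have $P=X-\sigma d$ and $g=\rho\sigma$. Define

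$$p=\frac{P}{s_i\theta^k},\qquad \nu=\frac{gN}{s_i\theta^{k+1}},\qquad q=\frac{\big(\sqrt{\sigma(1/\gamma-\rho\sigma/2)}\,\ell,\ \sqrt{\sigma(1-\sigma)}\,d\big)}{s_i\theta^k}.$$

This gives (3.1) and (3.2), with $\kappa_2=\beta\theta/g$ and $\kappa_3=\theta/(\rho\kappa_1)$. The bound on $e$ follows from $2\theta\ge3/2$.

Inequality (3.3) says that $\nu^2+\|J(q,\nu)\|^2-\|q\|^2-2\nu\phi(q,\nu)$ is negative definite. For $\theta=s_i=1$ we have $\nu=\rho\sigma N$ and $\phi=N-(1-\sigma)\ell$. Expansion shows that the form equals $-\rho\sigma$ times

$$(1-\rho\gamma)r^2+\sigma(1-\rho)N^2+\tfrac\sigma2\big(\ell^2+(\ell-\rho\gamma r)^2\big)+(1-\sigma)\big(d^2+(1-\rho)(r-d)^2\big).$$

Every term is nonnegative, and the sum vanishes only if $\ell=d=N=0$. Continuity gives (3.3) uniformly for $\theta$ near 1. □

Put $h_0=(1-\theta_0)/\alpha$, and increase $\theta_0$ if necessary so that $h_0\le\tau/2$.

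**Remark 3.1.** ISTA with step $\alpha>0$ is the iteration

$$x_1^{k+1}=\hat x_2^k=\operatorname{shrink}_{\alpha\mu}\big(x_1^k-\alpha A^\top(Ax_1^k-b)\big).$$

It satisfies (3.1)–(3.3) with $p=z$, no $q$ or $e$, $\phi=\nu$, $(\kappa_1,\kappa_2,\kappa_3)=(\theta,\theta/\alpha,1)$, $c_0=1$ and $\theta_0=3/4$. The proofs of Theorems 3.1, 4.1 and 4.3 therefore apply to it, with $w^k=x_1^k$ and with $1/\alpha$ in place of $\beta$ and $\tau$.

Any two pairs satisfying (3.2) obey $(y-\tilde y)(\nu-\tilde\nu)\le0$, and $(0,0)$ is such a pair. Combining this with (3.3) gives

$$\|\omega^+\|\le\|\omega\|+c|u|+\|e\|,\qquad \|\omega^+-e\|^2\le\|\omega\|^2-c_0\|q\|^2+2pu+cu^2. \tag{3.4}$$

For the first inequality, compare with $u=0$. For the second, absorb the terms $\nu u$ using $-c_0\nu^2$.

To certify exact zeros, consider a coordinate with $x_i^*=0$ and $\lambda_i^*=-\mu$. Then (3.2) means

$$0\le\nu\le\nu_{\max}:=\frac{2\mu}{\kappa_2s_i\theta^k},\qquad y>0\Rightarrow\nu=0,\qquad y<0\Rightarrow\nu=\nu_{\max}.$$

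By (3.3), $J(\cdot,0)$ is a strict contraction. Let $\bar q$ solve $\bar q=J(\bar q,1)$, and put $\bar\omega=(\kappa_3-\phi(\bar q,1),\bar q)$.

**Lemma 3.3.** *There are $c_1,c_2\in(0,1)$ with the following property for such a coordinate. Suppose that*

$$0<2a\le\nu_{\max},\qquad a\le a'\le(1+c_1)a,\qquad |u+a|\le c_1a,\qquad \|e\|\le c_1a.$$

*Put $D=\|\omega/a-\bar\omega\|$. Then $\|\omega^+/a'-\bar\omega\|\le\max\{D-c_1,c_2\}$. If $D\le c_2$, then $y=0$.*

*Proof.* By scaling, take $a=1$. For $\omega=\bar\omega$, $u=-1$ and $e=0$, the step gives $(y,\nu)=(0,1)$ and $\omega^+=\bar\omega$. In general, therefore, $|\nu-1|\le c(D+c_1)$. Fix $c_2$ so small that $D,c_1\le c_2$ implies $0<\nu<2$. This forces $y=0$.

Now let $u=-1$ and $e=0$, and put $Z^2=\|q-\bar q\|^2+(\nu-1)^2$. Since $(\nu-1)y\le-|y|$, applying (3.3) to the difference of the two steps gives

$$\|\omega^+-\bar\omega\|^2\le D^2-2|y|-c_0Z^2.$$

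The formula for $y$ gives $D\le|y|+cZ$, so either $|y|\ge D/2$ or $cZ\ge D/2$. Hence $\|\omega^+-\bar\omega\|\le D-c_3\min\{D,1\}$ for some $c_3>0$.

General $u,e,a'$ add at most $cc_1$ to this bound. For small $c_1$, the result is at most $D-c_1$ when $D\ge c_2/2$, and at most $c_2$ otherwise. □

We now build an instance from a normalized network $W$, an integer $T\ge2$ and a margin $\eta\in(0,1]$. Constants in $O(\cdot)$ are bounded by fixed polynomials in $n,\|W\|,e^T,1/\eta$. The phrase "$\zeta$ is small" means that $1/\zeta$ is a power of 16 exceeding such a polynomial. Choose

$$\varepsilon=\zeta^{n+1},\qquad s_i=\zeta^{i-n-1},\qquad \theta_0\le\theta\le1-10\varepsilon,\qquad 0\le\mu_0\le\varepsilon\zeta\theta^{T/\varepsilon}.$$

Let $Q$ be symmetric with $Q_{ij}=\zeta^{i-j}W_{ij}$ for $i\ge j$. Then $S^{-1}QS=W+O(\zeta)$ and $Q\preceq5I$ for small $\zeta$. Thus

$$H:=hI-\theta\varepsilon Q/\alpha\succeq(5\varepsilon/\alpha)I.$$

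Take any square $A$ with $\|A^\top A-H\|\le\varepsilon^2$, and set

$$x^*=(-s_1,-s_2,0,\dots,0)^\top,\qquad \lambda^*=\mu(1,1,-1,\dots,-1)^\top,$$

$$b=Ax^*-A^{-\top}\big(\lambda^*+\mu_0(0,0,1,\dots,1)^\top\big).$$

For small $\zeta$, the matrix $A$ is invertible, $A^\top A=hI+O(\varepsilon)\prec\tau I$, and $x^*$ is the unique solution. The instance is nondegenerate exactly when $\mu_0>0$. In Lemma 3.2 we always use the displayed $\lambda^*$, so that

$$u^k=\varepsilon\widetilde Wz^k+O(\mu_0\theta^{-k}),\qquad \widetilde W=\frac{\alpha}{\theta\varepsilon}S^{-1}(hI-A^\top A)S=W+O(\zeta). \tag{3.5}$$

For rational data, $A$ can be a rational approximate Cholesky factor of $H$. Then $A$ and $b$ are computable in time polynomial in the bit length of $W,\zeta,\theta,\mu_0$.

**Theorem 3.1.** *For small $\zeta$, Algorithm 3.1 has the following properties on this instance.*

(i) *$\omega_i^k=(\xi_i(k\varepsilon),0)+O(\zeta^{1/2})$ for all $i$ and $k\le T/\varepsilon$.*

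(ii) *Let $i\ge3$, $0\le t\le T-1$ and $k(t)=\lfloor(t+\zeta^{1/4})/\varepsilon\rfloor$. If $\xi_i(t)\ge\eta$, then $(\hat x_2^{k(t)})_i>0$. If $\xi_i(t)=0$ and $(W\xi(t))_i\le-\eta$, then $(\hat x_2^{k(t)})_i=0$.*

(iii) *Suppose that $\theta<1$ is fixed before $\zeta$, and let constants depend on it. For all $k\ge\varepsilon^{-1/2}$ we have $w^k=w^*+O(\zeta)$. The first two entries of $\hat x_2^k$ are then negative, and the others are nonnegative.*

*Proof.* (i) Write $\xi^k=\xi(k\varepsilon)$. Let $\bar\nu$ be the integral of the reflection term $\mathfrak n$ over $[k\varepsilon,(k+1)\varepsilon]$, with $\bar\nu_1=\bar\nu_2=0$. Then

$$\bar\nu=O(\varepsilon),\qquad \xi^{k+1}=\xi^k+\varepsilon W\xi^k+\bar\nu+O(\varepsilon^2).$$

Put $\bar y_i=0$ if $\bar\nu_i>0$, and $\bar y_i=\xi_i^k$ otherwise. In the first case $\xi_i$ vanishes somewhere in the interval, so $\bar y=\xi^k+O(\varepsilon)$.

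Each pair $(\bar y_i,\bar\nu_i)$ satisfies (3.2). For $i\le2$ this follows from $\theta^ke^{k\varepsilon}\le1$. For $i\ge3$ it follows from $\nu_{\max}\ge c\zeta^n=c\varepsilon/\zeta$.

Let $\Delta=p^k-\xi^k$ and $E_k=\|\Delta\|^2+\|q^k\|^2$, and assume inductively that $E_k\le1$. Then $u^k=O(\varepsilon)$. Put $\nu'=\nu^k-\bar\nu$ and $Z^2=\|q^k\|^2+\|\nu'\|^2$. Coordinatewise,

$$\Delta+\phi(q^k,\nu')=y^k-\bar y+O(\varepsilon),\qquad \nu_i'(y_i^k-\bar y_i)\le0.$$

Apply (3.3) to $(\Delta_i,q_i^k,\nu_i')$ and sum over $i$. This yields

$$\|\Delta+\nu'\|^2+\|J(q^k,\nu^k)\|^2\le E_k-c_0Z^2+O(\varepsilon Z+\varepsilon^2).$$

Since $\|z^k-p^k\|\le c\|q^k\|$, equation (3.5) gives

$$p^k+\nu^k+u^k-\xi^{k+1}=\Delta+\nu'+\varepsilon W\Delta+O(\varepsilon\|q^k\|+\varepsilon\zeta).$$

Square this identity and use $\Delta^\top W\Delta\le5\|\Delta\|^2$. The terms $O(\varepsilon Z)$ are absorbed by $-c_0Z^2$ at a cost of $O(\varepsilon^2)$. Including the thresholding error, we obtain

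$$E_{k+1}\le(1+10\varepsilon)E_k+O\big(\varepsilon\zeta+\zeta(2/3)^k\big).$$

The zero start gives $E_0=O(\zeta^2)$, because all $s_i\ge1/\zeta$. Hence $E_k=O(\zeta)$ for $k\le T/\varepsilon$, which also closes the induction.

(ii) The state $(\xi_i(t),0)$ with $u=0$ has output $y=\xi_i(t)$. By (i) and Lipschitz continuity, $y_i^{k(t)}=\xi_i(t)+O(\zeta^{1/4})$. This proves the first claim.

For the second, put $a=-\varepsilon(W\xi(t))_i\ge\varepsilon\eta$ and $k_0=\lceil(t+\zeta^{1/2})/\varepsilon\rceil\ge\varepsilon^{-1/2}$. For $k_0\le k\le k(t)$,

$$|u_i^k+a|=O(\varepsilon\zeta^{1/4}),\qquad \|e_i^k\|=O(\varepsilon^2),\qquad 2a\le\nu_{\max}.$$

Thus Lemma 3.3 applies with $a'=a$. Initially $D=O(\zeta^{1/2}/\varepsilon)$, and there are at least $\zeta^{1/4}/(2\varepsilon)$ steps. So $D\le c_2$ at step $k(t)$, and $y_i^{k(t)}=0$.

(iii) By (3.4) and (3.5), the numbers $V_k=\theta^k\|\omega^k\|$ satisfy

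$$V_{k+1}\le\theta(1+O(\varepsilon))V_k+O(\mu_0+2^{-k}).$$

For small $\zeta$ the first factor is at most $\sqrt\theta$, so $V_k=O(\theta^{k/2}+\mu_0)$. Hence $\|w^k-w^*\|\le c\zeta^{-n}V_k=O(\zeta)$ for $k\ge\varepsilon^{-1/2}$. The input of the shrinkage is then $x^*-\lambda^*/\beta+O(\zeta)$, which gives the signs. □

## 4. Lower bounds

### 4.1. Exponentially many supports

**Theorem 4.1.** *For every $n\ge3$ there is a nondegenerate instance with $n$ unknowns and solution support $\{1,2\}$ such that every subset of $\{3,\dots,n\}$ equals $\operatorname{supp}(\hat x_2^k)\setminus\{1,2\}$ for some $k$. Either one of the following can be required in addition:*

(i) *$\|A^\top A/h-I\|\le\delta$, for any prescribed $h\in(0,h_0]$ and $\delta>0$;*

(ii) *$A$ and $b$ are rational with bit length polynomial in $n$, provided that $\mu$ and the parameters are rational.*

*Proof.* Consider the circuit

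$$v_0=e^t-1,\qquad f_{j+2}=(2v_{j-1}-1)_+,\qquad v_j=2v_{j-1}-2f_{j+2}\qquad(1\le j\le n-2).$$

For $v_0\in[0,1]$, the function $v_j$ is the $j$th iterate of the tent map at $v_0$. Each dyadic interval of length $2^{1-j}$ is mapped affinely onto $[0,1]$ by $v_{j-1}$. So the input $g_{j+2}=2v_{j-1}-1$ has opposite signs on its two halves. Consequently the dyadic intervals of length $2^{2-n}$ realize all sign patterns of $(g_3,\dots,g_n)$.

On the middle half of each such interval, all $|g_i|\ge2^{1-n}$. The corresponding time interval lies in $[0,\log2]$ and has length at least $2^{-n}$.

By Lemma 2.1, choose $K\ge2^n$ of polynomial bit length so that the errors in all $f_i$ and $g_i$ are at most $2^{-n}$ on $[0,1]$. Consider one of these time intervals.

- If $g_i>0$, then $\xi_i\ge2^{-n}$ throughout.
- If $g_i<0$, then $\xi_i\le2^{-n}$ and $(W\xi)_i\le-1$ throughout, so $\xi_i=0$ at the right endpoint.

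Normalize the network and apply Theorem 3.1(ii) at these endpoints, with $T=2$ and $\eta=2^{-\operatorname{poly}(n)}$. This produces all the subsets.

For (i), take $\theta=1-\alpha h$, then $\zeta$ small enough, and any allowed $\mu_0>0$. For (ii), take $\zeta=2^{-\operatorname{poly}(n)}$ and

$$\theta=1-10\varepsilon,\qquad \mu_0=\varepsilon\zeta2^{-30T}. \tag{4.1}$$

This choice is allowed because $\theta^{T/\varepsilon}\ge e^{-20T}$. □

**Remark 4.1.** In case (i) with $\delta\le1/(3\sqrt n)$, the whole regularization path has at most $n+1$ supports. Indeed, on a piece with support $B$,

$$dx_B/d\mu=-(A_B^\top A_B)^{-1}\operatorname{sign}(x_B),\qquad \|h(A_B^\top A_B)^{-1}-I\|<1/\sqrt n.$$

Every active entry therefore grows in modulus as $\mu$ decreases. The exponential behavior comes from the iteration itself.

**Remark 4.2.** The examples can be made underdetermined. Replace $(A,b)$ by $(\operatorname{diag}(A,A'),(b;0))$, where $A'$ is any matrix with $\|A'\|^2<\tau$. The new coordinates stay zero, and the smaller threshold does not affect the proofs. After division by $\sqrt h$, the restricted isometry constant of the direct sum is the larger of those of its blocks.

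### 4.2. The threshold for the averaged iterate

**Theorem 4.2.** *The sequence $\{x_2^k\}$ identifies the support on every nondegenerate instance with $A^\top A\prec\tau I$ if and only if $\rho>1/2$. For $\rho\le1/2$, the instance in Theorem 4.1(i) can be chosen so that all $n$ entries of $x_2^k$ are nonzero for all large $k$.*

*Proof.* Sufficiency is Lemma 3.1. Let $\rho\le1/2$. In the preceding proof, take the time $t$ at which all $\xi_i(t)\ge\eta$. For $k=k(t)$ and $i\ge3$, Theorem 3.1(i) gives

$$(x_2^k)_i\ge s_i\theta^k\eta/2>C/(n2^k).$$

By Theorem 3.1(iii), $(\hat x_2^k)_i\ge0$ from then on. Inductively,

$$(x_2^{k+1})_i\ge(1-\rho)(x_2^k)_i>C/(n2^{k+1}).$$

The first two entries converge to nonzero limits. □

In particular, the range $\rho<\min\{\gamma,1/\gamma\}$ of [1] loses this guarantee for every $\gamma\notin(1/2,2)$.

### 4.3. Deciding identification is PSPACE-hard

Deciding the truth of a quantified Boolean formula is PSPACE-complete [16]. We first evaluate such a formula by a circuit.

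**Lemma 4.1.** *From a formula $\mathsf Q_{M-1}b_{M-1}\cdots\mathsf Q_0b_0\,\Phi(b_0,\dots,b_{M-1})$ one can construct in polynomial time a circuit that does not use $f_2$ and has the following property. Its last function is identically zero if the formula is false, and equals 1 for $t\ge1$ if it is true.*

*Proof.* Put $L_j=8\cdot2^j$. One accumulator gives $r=2L_Mt$, which we use as the time variable. Define

$$Z_{M+1}(r)=r,\qquad Z_{j-1}=\min\{Z_j,L_j-Z_j\}.$$

On $[0,2L_M]$ we have $Z_j(r)=\operatorname{dist}(r,2L_j\mathbb Z)$. For $0\le j<M$, set

$$B_j=\min\Big\{1,\big(Z_{j+1}((r-4)_+)-L_j\big)_+\Big\}.$$

A *$j$-block* is an interval $((a-1)L_j,aL_j]\subset(0,L_M]$ with $a$ an integer. A *sample* is a multiple $s$ of 8 in $(0,L_M]$, and its *window* is $[s-1,s+1]$.

On each window, $r-4$ is at distance at least 3 from $8\mathbb Z$. So $B_j$ is constantly 0 or 1 there. Its value is the same for all samples in a $j$-block, and differs between the two halves of a $(j+1)$-block.

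We construct functions $F_j$, with values in $[0,1]$ at all times, that have the following property. On the window at the right endpoint of any $j$-block, $F_j$ is the truth value of $\mathsf Q_{j-1}b_{j-1}\cdots\mathsf Q_0b_0\,\Phi$. Here $b_j,\dots,b_{M-1}$ take the values of $B_j,\dots,B_{M-1}$ on that block.

For $F_0$, evaluate $\Phi(B_0,\dots,B_{M-1})$ using $\min$, $\max$ and $x\mapsto1-x$. Given $F_j$, put

$$P_j=(F_j-L_j+Z_j)_+,\qquad G_j=\mathcal I\big[\tfrac32L_jP_j-1\big],$$

with integration in $r$. The function $L_j-Z_j$ is the distance to the odd multiples of $L_j$. Hence, on $[0,L_M+1]$, $P_j$ consists of triangular pulses of area 1, supported on the windows of those odd multiples $s$ at which $F_j=1$.

Let $s<L_M$ be an odd multiple of $L_j$, and suppose that $G_j(s-1)=0$, as is true for the first one.

- Without a pulse at $s$, the function $G_j$ stays zero until $s+2L_j-1$.
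- With a pulse, $G_j(s+1)\in[\frac32L_j-2,\frac32L_j]$, and $G_j$ then falls at unit speed. It is at least $L_j/2-2\ge2$ on the window of $s+L_j$, and is zero again at $s+2L_j-1$.

By induction on $s$, the function $\min\{G_j,1\}$ reproduces the value for the first half of each $(j+1)$-block at the end of its second half. Let $F_{j+1}$ be the maximum of this function and $F_j$ if $\mathsf Q_j=\exists$, and their minimum if $\mathsf Q_j=\forall$.

The last function is $\mathcal I[(F_M-|r-L_M|)_+]$, again integrated in $r$. Its integrand is a single pulse of area 1 if the formula is true, and zero otherwise. The number of operations and the bit lengths of the coefficients are polynomial. □

**Theorem 4.3.** *Fix rational $\mu$ and rational admissible parameters. The following problems, with rational input $(A,b)$ satisfying $A^\top A\prec\tau I$, are PSPACE-hard.*

(i) *Decide whether $\{\hat x_2^k\}$ identifies the support. This remains hard when the solution is unique and 2-sparse and $\|A^\top A/h-I\|\le\delta$, for any fixed rational $h\in(0,h_0]$ and $\delta>0$.*

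(ii) *For a nondegenerate instance and an integer $k$ given in binary, decide whether $(\hat x_2^k)_n\ne0$.*

*If $\rho>1/2$, assertion (i) also holds for $\{x_2^k\}$.*

*Proof.* Let $f_1,\dots,f_{n-1}$ be the circuit of Lemma 4.1, and let $L$ be as in Lemma 2.1. Choose a polynomially bounded $T_1\ge8$ such that $(L(1+t))^n\le e^{t/2}$ for $t\ge T_1$. Apply Lemma 2.1 with error at most $1/64$ on $[0,T_1]$, and append the row

$$(W\xi)_n=4\xi_n+32\xi_{n-1}-\xi_2.$$

Then $W_{i2}<0$ for every $i\ge3$.

If the formula is false, then $32\xi_{n-1}<e^t$ at all times. Hence $\xi_n\equiv0$ and $(W\xi(2))_n\le-1$.

If it is true, then $\dot\xi_n\ge31-e^2>23$ on $[1,2]$. Afterwards $\dot\xi_n\ge4\xi_n-e^t$, so $e^{-4t}(\xi_n-e^t/3)$ is nondecreasing. Thus $\xi_n(t)\ge e^{4t-8}$ for $t\ge2$.

Normalize the network. Theorem 3.1(ii), with $t=2$, $T=3$ and the choice (4.1), proves (ii).

For (i), take $\theta=1-\alpha h$ and $\mu_0=0$. Put $\eta_i=-W_{i2}\in(0,1]$ for $i\ge3$, and

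$$\eta=\min_{i\ge3}\eta_i,\qquad \eta_0=c_4\eta/(n\|W\|),$$

where $c_4$ is a sufficiently small constant.

Call coordinate $n$ the *leader* if the formula is true, and coordinate 2 otherwise. By the growth bounds above, one can choose a polynomially bounded integer $T\ge T_1$, without knowing the truth value, such that at time $T$ the leader is at least 2 and exceeds every other coordinate by a factor of at least $4n/\eta_0$. Apply Theorem 3.1 with $\zeta=2^{-\operatorname{poly}}$.

We follow the iteration for $k\ge T/\varepsilon$, where $\|e\|=O(\varepsilon^2)$. Write $a$ for the $p$-coordinate of the leader.

**Case 1. The formula is true.** Put $R^2=\sum_{i<n}\|\omega_i\|^2+\|q_n\|^2$. By Theorem 3.1(i), the inequalities $a\ge1$ and $R\le\eta_0a$ hold at $k=T/\varepsilon$. We show that they persist.

Comparison with the state $(a,0)$ gives $y_n>0$. Hence $\nu_n=0$ and $\|q_n^+\|\le\|q_n\|+\|e\|$. By (3.5),

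$$a^+\ge a+\varepsilon\big(4a-cR-O(\zeta a)\big)\ge(1+3\varepsilon)a.$$

The first $n-1$ rows of $W$ do not involve coordinate $n$, and their quadratic form is at most $2\|\cdot\|^2$. Sum the second inequality of (3.4) over $i<n$. The terms $O(\varepsilon a\|q_i\|)$ are absorbed by $-c_0\|q_i\|^2$, and we get

$$(R^+)^2\le(1+4\varepsilon)R^2+O(\varepsilon\zeta a^2)\le(1+5\varepsilon)\eta_0^2a^2\le(\eta_0a^+)^2.$$

Therefore $(\hat x_2^k)_n>0$ for all $k\ge T/\varepsilon$, although $x_n^*=0$.

**Case 2. The formula is false.** At $k=T/\varepsilon$ we have $a\ge1$ and

$$\|\omega_1\|\le\eta_0a,\qquad \|q_2\|\le\eta_0a,\qquad \|\omega_i-\varepsilon\eta_ia\bar\omega\|\le\eta_0a\quad(i\ge3). \tag{4.2}$$

Whenever these inequalities hold, (3.5) and the choice of $c_4$ give

$$|u_i-\varepsilon aW_{i2}|\le c_1\eta\varepsilon a/4\qquad\text{for all }i.$$

Theorem 3.1(iii) gives $\nu_2=0$, so

$$(1+\varepsilon/2)a\le a^+\le(1+2\varepsilon)a,\qquad \|q_2^+\|\le\|q_2\|+\|e\|.$$

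The first row of $W$ is zero, so (3.4) gives $\|\omega_1^+\|\le\|\omega_1\|+O(\varepsilon\zeta a)$. Hence the first two inequalities in (4.2) persist.

For $i\ge3$, apply Lemma 3.3 with $\varepsilon\eta_ia$ and $\varepsilon\eta_ia^+$ in place of $a$ and $a'$. Its condition on $\nu_{\max}$ holds because $s_i\theta^ka\le s_2\theta^ka=O(\zeta)$, by Theorem 3.1(iii). The quantity $D_i=\|\omega_i/(\varepsilon\eta_ia)-\bar\omega\|$ therefore satisfies

$$D_i^+\le\max\{D_i-c_1,c_2\}.$$

Since $c_2\le\eta_0/(\varepsilon\eta_i)$, the last inequality in (4.2) persists. After finitely many steps all $D_i\le c_2$ permanently. From then on $\operatorname{supp}(\hat x_2^k)=\{1,2\}$.

Thus identification occurs exactly when the formula is false. The reduction takes polynomial time, and PSPACE is closed under complement. This proves (i). The last assertion follows from Lemma 3.1(ii). □

## 5. Discussion

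These results are compatible with linear convergence. On the nearly orthogonal instances, the late support changes occur at amplitudes far below machine precision. In Theorem 4.1(i) the complementarity margin is correspondingly tiny, as bounds of the type in [5] require. Theorems 4.1(ii) and 4.3(ii) give up the conditioning and keep the margin at least $2^{-\operatorname{poly}}$.

Three questions remain. Our analysis needs $h\le h_0$, so it does not cover every ratio between the column norms and $\beta+\tau$. Our matrices do not have exactly orthonormal rows, unlike those in the experiments of [1]. Finally, Theorem 4.3 proves hardness only; we do not show that the identification problem belongs to PSPACE.

## 6. Conclusions

For the linearized proximal ADMM of [1], convergence extends to finite support identification on nondegenerate instances. For the averaged iterate this extension holds exactly when $\rho>1/2$. From the zero start, the shrinkage step can first pass through a quarter of all supports. Without nondegeneracy, no polynomial-time test decides whether it identifies the support, unless $\mathrm P=\mathrm{PSPACE}$. Both obstructions persist when the sensing matrix has condition number arbitrarily close to one.
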